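# Robust spanning trees with interval data: preprocessing with a guarantee, and local optima in minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust spanning tree problem asks for a spanning tree of least maximum regret $d^*$ when edge costs lie in intervals. The classical preprocessing by weak and strong edges may remove nothing. We show that a loss of a factor $1+\varepsilon$ changes this for every graph and all intervals. Using $O(1/\varepsilon)$ minimum spanning tree computations, an instance with $n$ nodes can be reduced to $O(n/\varepsilon)$ edges. In polynomial time, one can also fix all edges except a set whose intervals have total length $O(d^*/\varepsilon)$. Both results hold for matroids, where they are optimal up to constant factors among deterministic polynomial time oracle algorithms. We then show that if the weak edges form a graph excluding a fixed minor, every tree that cannot be improved by exchanging at most $k$ edges has regret at most $(1+O(1/\log k))d^*$ for large $k$. This rate is attained on series-parallel graphs.

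*Keywords:* Spanning tree; Robust optimization; Interval data; Preprocessing; Local search

## 1. Introduction

This paper asks how much of a robust spanning tree can be decided before any search begins, and how much can be left to small exchanges. The problem was introduced by Yaman, Karaşan and Pınar [22] for communication networks whose link delays are only known to lie in intervals. A tree is *robust* if its largest deviation from a minimum spanning tree, over all realizations of the costs, is as small as possible. Their method deletes the edges that are never on a minimum spanning tree (non-weak edges), forces those that always are (strong edges), and solves a mixed integer program on the rest. It removed many edges in their experiments, but it has no guarantee. In a complete graph with intervals $[0,1]$, every edge is weak and none is strong.

We prove that preprocessing succeeds on every instance once a factor $1+\varepsilon$ is conceded. Let $d^*$ be the optimal deviation and $n$ the number of nodes.

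1. Deletions and contractions leave $O(n/\varepsilon)$ edges, and $O(\min\{n,d^*\}/\varepsilon)$ edges for integer data. The optimum of the reduced instance is a lower bound on $d^*$, and each of its trees is evaluated correctly within $1+\varepsilon$ (Theorem 3.1).
2. All edges can be fixed in or out of the tree, except a set whose intervals have total length at most $12d^*/\varepsilon$ (Theorem 3.2).

Proposition 3.1 gives two senses in which the order $1/\varepsilon$ is best possible. Our other main result concerns the search that remains.

3. If the weak edges form a graph with no $K_h$ minor, where $h\ge4$ is fixed, then the worst ratio between a $k$-exchange local optimum and $d^*$ is $1+\Theta(1/\log k)$ as $k\to\infty$ (Theorem 4.1 and Proposition 4.2). The intervals are arbitrary. In particular, plain local search is an approximation scheme on planar networks.

Much has been learned about the problem since [22]. It is strongly NP-hard [3,4]. Kasperski and Zieliński [12] showed that a minimum spanning tree for the interval midpoints is a 2-approximation, and we know of no better published ratio, even for planar graphs. Improving on [14], they recently proved that ratio $1.0025$ is NP-hard in general graphs [13]. Aron and Van Hentenryck [2] accelerated the detection of weak edges. Escoffier et al. [7] identified instances that can be solved exactly. Fafianie et al. [8] compress spanning tree instances in terms of the number of uncertain edges, whereas here every edge may be uncertain. Kasperski et al. [11] studied local minima and reported very good results for tabu search.

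Several of our tools come from elsewhere. Theorem 3.1 is an approximate kernel in the sense of Lokshtanov et al. [16]. It peels off successive trees, as in the sparse certificates of Nagamochi and Ibaraki [18] and their weighted form used by Liang [15]. Theorem 3.2 is an analogue of the Nemhauser–Trotter theorem [19], which reduces vertex cover to instances of total weight at most twice the optimum. The analysis of local search through separators is due to Chan and Har-Peled [5] and Mustafa and Ray [17]; see also [6]. We combine it with the divisions of Frederickson [9] and a shifting argument in the manner of [10]. The difficulty particular to regret is that $d^*$ can be arbitrarily small compared with the costs and the interval lengths, and every error must be charged to it.

Our notation is as follows. The graph $G=(V,E)$ is connected, with $n$ nodes and $m$ edges. Parallel edges are allowed and loops are ignored. Edge $e$ has a rational interval $[\ell_e,u_e]$ of *width* $w_e=u_e-\ell_e\ge0$. A *scenario* is a vector $c$ with $\ell\le c\le u$. For any $c\in\mathbb R^E$, we write $c(A)=\sum_{e\in A}c_e$, and $\mu(c)$ is the cost of a minimum spanning tree. "Tree" means spanning tree, viewed as an edge set. The *deviation* $d(T)$ of a tree is the maximum of $c(T)-\mu(c)$ over all scenarios, and $d^*=\min_T d(T)$. A tree is *weak* if it is minimum in some scenario, and an edge is weak if it lies on a weak tree. We write $\triangle$ for symmetric difference and assume $0<\varepsilon\le1$.

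Section 2 removes the spanning tree constraint from the problem. Section 3 treats preprocessing, and Section 4 treats local optima. Section 5 lists what remains open.

## 2. An unconstrained form of the problem

### 2.1. Extreme scenarios

For any $X\subseteq E$, let $a^X$ be the scenario with lower bounds on $X$ and upper bounds elsewhere. Let $b^X$ be the scenario with upper bounds on $X$ and lower bounds elsewhere. By [22, Theorem 2.1], a tree $T$ is weak if and only if it is minimum under $a^T$. By [22, Proposition 3.1],

$$d(T)=u(T)-\mu(b^T)=\max_{S}\,\{u(T\setminus S)-\ell(S\setminus T)\},\tag{1}$$

where $S$ ranges over trees. Throughout, $T_0$ is a minimum spanning tree for the midpoints $(\ell+u)/2$. By [12], $d(T_0)\le2d^*$.

**Lemma 2.1.** *For all trees $T$ and $S$, we have $w(T\triangle S)\le d(T)+d(S)$ and $w(T\triangle T_0)\le2d(T)$.*

**Proof.** For the first claim, add the lower bounds that (1) gives for $T$ against $S$ and for $S$ against $T$. For the second, $u(T\setminus T_0)-\ell(T_0\setminus T)$ equals $w(T\triangle T_0)/2$ plus the excess of the midpoint cost of $T$ over that of $T_0$. This excess is nonnegative. □

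Let $\operatorname{rk}(A)$ be the size of a largest forest in $A$. We say that $A$ *spans* $e$ if $\operatorname{rk}(A\cup\{e\})=\operatorname{rk}(A)$. Once a tie-breaking order is fixed, each cost vector has a *Kruskal tree*, consisting of the edges not spanned by their predecessors in the sorted order. Changing one cost changes this tree by at most one exchange. Also,

$$\mu(c)-\mu(c')=\int_{-\infty}^{\infty}\big(\operatorname{rk}\{e:c'_e\le t\}-\operatorname{rk}\{e:c_e\le t\}\big)\,dt.\tag{2}$$

### 2.2. The potential

The two extreme scenarios can be combined into a function on arbitrary edge sets.

**Definition 2.1.** The *potential* of $X\subseteq E$ is $F(X)=w(X)+\mu(a^X)-\mu(b^X)$.

**Theorem 2.1.** *If $T$ is minimum under $a^X$, then $d(T)\le F(X)$. Every tree satisfies $F(T)\le d(T)$, with equality if and only if $T$ is weak. Consequently $\min_{X\subseteq E}F(X)=d^*$, and every robust tree is weak.*

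**Proof.** Passing from $b^X$ to $b^T$ lowers only the costs on $X\setminus T$. Hence $\mu(b^T)\ge\mu(b^X)-w(X\setminus T)$, and

$$d(T)\le u(T)+w(X\setminus T)-\mu(b^X)=a^X(T)+w(X)-\mu(b^X)=F(X).$$

For any tree $T$, we have $d(T)-F(T)=\ell(T)-\mu(a^T)\ge0$, with equality exactly when $T$ is minimum under $a^T$. The last sentence follows from these two facts. □

Sections 2, 3.1 and 3.2 use only the fact that the trees are the bases of a matroid. They therefore hold for every matroid.

## 3. Preprocessing

In this section we reduce first the number of edges and then the amount of uncertainty.

**Definition 3.1.** A *fixing* is a pair of edge sets $(A^-,A^+)$ such that $A^-\subseteq T\subseteq A^+$ for some tree $T$. Such trees are *consistent*, and the edges of $A^+\setminus A^-$ are *free*. The *reduced instance* arises by deleting $E\setminus A^+$ and contracting $A^-$.

The deviation $d'(T)$ of a consistent tree in the reduced instance is the maximum in (1) taken over consistent $S$. Thus $d'(T)\le d(T)$.

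### 3.1. Reducing the number of edges

Break ties in favor of the edges of $T_0$. Let $S_1$ be the Kruskal tree for $b^{T_0}$, and put $\nu=|S_1\setminus T_0|$. This is the least value of $|S\setminus T_0|$ among trees $S$ that are minimum under $b^{T_0}$.

Clearly $\nu\le n-1$. For integer data we also have $\nu\le d(T_0)\le2d^*$. Indeed, adding $\tau\in(0,1)$ to each cost outside $T_0$ leaves the sorted order unchanged, so $\mu(b^{T_0})+\tau\nu\le u(T_0)$.

Fix an integer $p\ge1$. For $i=2,\dots,p$, let $S_i$ be the Kruskal tree for $b^{T_0}$ after deleting $(S_1\cup\dots\cup S_{i-1})\setminus T_0$. Let $S_0$ be the Kruskal tree for $u$ in $G$, and set

$$H=T_0\cup S_0\cup S_1\cup\dots\cup S_p .$$

A subscript $H$ indicates that a quantity is computed in this subgraph.

**Lemma 3.1.** *We have $|H\setminus T_0|\le(p+1)\nu$ and $d^*_H\le d^*$. Every tree $T\subseteq H$ satisfies $d(T)\le(1+2/p)\,d_H(T)$.*

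**Proof.** An edge $e\in T_0$ costs $u_e$ in each run of Kruskal's algorithm. Its predecessors in any run are among its predecessors in run 1. Thus $T_0\cap S_1\subseteq S_i$, and $|S_i\setminus T_0|\le\nu$ for $0\le i\le p$.

Next, take $X\subseteq E$ and put $X'=X\cap H$. An edge $f\notin H$ costs $u_f$ under $a^{X'}$, and it is spanned by edges of $S_0$ that cost no more. Therefore

$$\mu_H(a^{X'})=\mu(a^{X'})\le\mu(a^X)+w(X\setminus X').$$

Since $b^{X'}$ and $b^X$ agree on $H$, we also have $\mu_H(b^{X'})\ge\mu(b^X)$. Hence $F_H(X')\le F(X)$, and Theorem 2.1 gives $d_H^*\le d^*$.

Finally, let $T\subseteq H$ be a tree. The sets $S_i\setminus T_0$, $1\le i\le p$, are disjoint. So for some $i$, the set $Y=T\cap(S_i\setminus T_0)$ has $w(Y)\le w(T\setminus T_0)/p$.

Consider the scenario $c=b^{T\setminus Y}$. On $S_i$ it is at most $b^{T_0}$, and outside $H$ it equals $b^{T_0}$. Every edge outside $H$ was rejected in run $i$, so under $c$ it is spanned by edges of $S_i$ that cost no more. Hence $\mu_H(c)=\mu(c)$, and

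$$\mu_H(b^T)\le\mu_H(c)+w(Y)=\mu(c)+w(Y)\le\mu(b^T)+w(Y).$$

By (1), $d(T)\le d_H(T)+w(T\setminus T_0)/p$. Lemma 2.1, applied in $H$, completes the proof. □

Lemma 3.1 extends the deletion of non-weak edges. Its dual extends the forcing of strong edges.

**Theorem 3.1.** *For every instance, $O(1/\varepsilon)$ minimum spanning tree computations produce a fixing with at most $14\nu/\varepsilon$ free edges such that*

$$\min_{T\text{ consistent}}d'(T)\le d^*\qquad\text{and}\qquad d(T)\le(1+\varepsilon)\,d'(T)\ \text{ for every consistent }T.$$

*In particular, an $\alpha$-approximate solution of the reduced instance is $\alpha(1+\varepsilon)$-approximate for the original one.*

**Proof.** Take $p=\lceil5/\varepsilon\rceil$ and construct $H$. Consider the dual matroid of $H$, whose bases are the complements in $H$ of its trees, with intervals $[-u_e,-\ell_e]$. By (1), complementary bases have the same deviation.

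The base $H\setminus T_0$ is minimum for the dual midpoints, and its worst case scenario is $-b^{T_0}$. The base $H\setminus S_1$ is minimum in that scenario. So the parameter $\nu$ of the dual instance is at most that of the original one.

Apply Lemma 3.1 to the dual instance, with $H\setminus T_0$ in the role of $T_0$. It deletes a set $A^-\subseteq T_0$ and retains at most $(p+1)\nu$ elements of $T_0$. Deletion in the dual is contraction in $H$, and each greedy run in the dual is a minimum spanning tree computation in a contraction of $H$.

The fixing $(A^-,H)$ has at most $2(p+1)\nu\le14\nu/\varepsilon$ free edges. Neither step increases the optimum, and together they lose a factor of at most $(1+2/p)^2\le1+\varepsilon$. □

The running time is $O(\varepsilon^{-1}m\log m)$. On a complete graph, formulation (R) of [22] has $\Theta(n^2)$ binary variables and $\Theta(n^3)$ constraints. After Theorem 3.1 these numbers are $O(n/\varepsilon)$ and $O(n^2/\varepsilon)$.

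### 3.2. Reducing the uncertainty

Few edges can still carry very wide intervals. The next theorem bounds the total width of the free edges by the optimum itself. Here deviations are always evaluated in the original graph.

**Theorem 3.2.** *For every instance, one can compute in polynomial time a fixing whose free edges have total width at most $12d^*/\varepsilon$, such that some consistent tree $T$ has $d(T)\le(1+\varepsilon)d^*$.*

**Proof.** Write $F=\eta-\kappa$, where $\eta(X)=w(X)+\mu(a^X)$ and $\kappa(X)=\mu(b^X)$. Adding an edge $e$ to $X$ increases $\eta$ by an amount in $[0,w_e]$.

For each $t$, the set of edges of cost at most $t$ under $b^X$ is $\{e:u_e\le t\}\cup(\{e:\ell_e\le t\}\setminus X)$. Its rank is submodular in $X$, so $\kappa$ is supermodular by (2). Put $\delta=\varepsilon/2$. By submodular function minimization [20], we can find in polynomial time

- a set $Y^+$ maximizing $\kappa(Y)-\delta w(Y)$ over $Y\supseteq T_0$;
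- a set $Y^-$ maximizing $\kappa(Y)-(1-\delta)w(Y)$ over $Y\subseteq T_0$.

Let $S_\ell$ and $S_u$ be the Kruskal trees for $\ell$ and $u$. Define

$$A^-=Y^-\cap S_\ell,\qquad A^+=Y^+\cup S_u.$$

We first construct a good consistent tree. Let $T^*$ be robust, and put $X_1=T^*\cap Y^+$ and $X_2=X_1\cup Y^-$. Supermodularity and the choice of $Y^+$ give

$$\kappa(T^*)-\kappa(X_1)\le\kappa(T^*\cup Y^+)-\kappa(Y^+)\le\delta\,w(T^*\setminus Y^+),$$

while $\eta(X_1)\le\eta(T^*)$. Similarly,

$$\kappa(X_2)-\kappa(X_1)\ge\kappa(Y^-)-\kappa(Y^-\cap X_1)\ge(1-\delta)\,w(Y^-\setminus T^*),$$

while $\eta(X_2)-\eta(X_1)\le w(Y^-\setminus T^*)$. Since $Y^-\subseteq T_0\subseteq Y^+$, Lemma 2.1 yields

$$F(X_2)\le F(T^*)+\delta\,w(T^*\triangle T_0)\le(1+\varepsilon)d^*.$$

Let $T$ be the Kruskal tree for $a^{X_2}$. By Theorem 2.1, $d(T)\le(1+\varepsilon)d^*$. An edge outside $X_2$ keeps all the predecessors it has under $u$, so it lies in $T$ only if it lies in $S_u$. An edge of $X_2$ has only predecessors that it has under $\ell$, so it lies in $T$ whenever it lies in $S_\ell$. As $Y^-\subseteq X_2\subseteq Y^+$, the tree $T$ is consistent.

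It remains to bound the width. Comparing $Y^+$ with $T_0$ gives

$$\delta\,w(Y^+\setminus T_0)\le\kappa(Y^+)-\kappa(T_0)\le u(T_0)-\kappa(T_0)=d(T_0).$$

Comparing $Y^-$ with $T_0$ gives $\kappa(T_0)\le\kappa(Y^-)+(1-\delta)w(T_0\setminus Y^-)$. Also $\kappa(Y^-)\le u(T_0)-w(T_0\setminus Y^-)$. Hence $\delta\,w(T_0\setminus Y^-)\le d(T_0)$.

Finally, (1) and $u(S_u)\le u(T_0)$ give

$$d(T_0)\ge u(T_0\setminus S_u)-\ell(S_u\setminus T_0)\ge w(S_u\setminus T_0).$$

In the same way, $\ell(S_\ell)\le\ell(T_0)$ gives $d(T_0)\ge w(T_0\setminus S_\ell)$. The free edges therefore have width at most $(2/\delta+2)\,d(T_0)\le12d^*/\varepsilon$. □

Applying Theorem 3.2 to the reduced instance of Theorem 3.1 gives both bounds at once, with loss $(1+\varepsilon)^2$.

### 3.3. Limits of preprocessing

Part (b) below uses the familiar device of a hidden random set, as in [21].

**Proposition 3.1.** *Let all intervals be $[0,1]$.*

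(a) *For each $\varepsilon\le1/6$ there are arbitrarily large simple graphs in which every fixing that satisfies $d(T)\le(1+\varepsilon)d'(T)$ for all consistent $T$ has at least $(n-1)/(8\varepsilon)$ free edges.*

(b) *Let $\varepsilon=1/(4q)$, with $q\ge4$ a fixed integer. Suppose a deterministic algorithm makes polynomially many independence queries to a matroid and always returns a fixing that has a consistent base of deviation at most $(1+\varepsilon)d^*$. Then on arbitrarily large instances it leaves at least $d^*/(16\varepsilon)$ elements free.*

**Proof.** With these intervals, (1) gives $d(T)=\operatorname{rk}(E\setminus T)$.

(a) Glue $t$ copies of $K_q$ at one node, where $q=\lfloor1/(2\varepsilon)\rfloor+1\ge4$. Both $d$ and $d'$ are sums over the copies. In one copy, a star has deviation $q-2$ and every other tree has deviation $q-1$. We claim that a copy containing a non-free edge has a consistent tree with $d'\le d-1$.

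Suppose first that some edge lies in all consistent trees of the copy. Then $d'\le q-2$, so any consistent tree other than a star will do. If all consistent trees are stars, there is only one, because no single exchange turns a star into another star. In that case $d'=0$.

Otherwise some edge is deleted, and an end $v$ of it retains at least two edges. Take a consistent tree containing all remaining edges at $v$. It is not a star, and it meets every consistent tree. So $d'\le q-2<d$, and the claim follows.

Choosing such trees in all copies at once shows that at most $\varepsilon t(q-1)\le t/2$ copies contain a non-free edge. The other copies contain at least $(n-1)q/4$ edges.

(b) Let $r$ be a large multiple of $4q$. Run the algorithm on the uniform matroid of rank $r$ on $qr$ elements, where $d^*=r$. Suppose it returns $|A^+|\le qr/2$.

Put $s=\varepsilon r$ and choose a random set $Z$ of $r$ elements. Define a second matroid in which $I$ is independent when $|I|\le r$ and $|I\setminus Z|\le r-s$. A query $I$ separates the two matroids only if $r-s<|I|\le r$ and $|I\cap Z|<s$. For such sizes, $|I\cap Z|$ has mean at least $2s$. By Hoeffding's inequality, each query separates them with probability $2^{-\Omega(r)}$. Likewise, $|Z\setminus A^+|\ge s$ with probability tending to one.

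Some $Z$ therefore produces the same run and has $|Z\setminus A^+|\ge s$. In the second matroid $d(Z)=r-s$, whereas every base inside $A^+$ has deviation $r>(1+\varepsilon)(r-s)$. This is a contradiction. Hence more than $qr/2-r\ge r/(16\varepsilon)$ elements are free. □

## 4. Local optima

We now turn from fixing edges to exchanging them.

**Definition 4.1.** A tree $T$ is *$k$-optimal* if $d(T)\le d(T')$ for every tree $T'$ with $|T'\setminus T|\le k$.

For $k\ge1$, a $k$-optimal tree is weak. Otherwise it is not minimum under $a^T$, so some edge $e\in T$ can be exchanged for an edge $f$ with $u_f<\ell_e$. That exchange lowers the deviation.

Our plan is to split the difference between a weak tree and a robust tree into small sets whose effects on $F$ nearly add up. Theorem 2.1 spares us from making each of these sets a feasible exchange.

### 4.1. Perturbations and divisions

Write $I_c(x)=\mu(c+x)-\mu(c)$, and let $\|\cdot\|$ be the maximum norm.

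**Lemma 4.1.** *In any connected graph the following hold.*

(a) *If $x$ has at most $s$ nonzero entries, then $|I_{c+y}(x)-I_c(x)|\le2s\|y\|$.*

(b) *Identifying a set $Z$ of nodes into one node changes $I_c(x)$ by at most $|Z|\,\|x\|$.*

**Proof.** The *bottleneck value* of two nodes is the minimum, over paths joining them, of the largest cost on the path. It changes by at most $\|y\|$ when $y$ is added to the costs. Identifying two nodes lowers $\mu$ by their bottleneck value. Repeating this proves (b).

For (a), it suffices by telescoping to treat a vector $x$ supported on one edge $e$. If $e$ is a bridge, then $I_c(x)=x_e$ for every $c$. Otherwise let $\beta$ be the bottleneck value of the ends of $e$ in $G-e$. Then

$$I_c(x)=\min\{x_e,\beta-c_e\}-\min\{0,\beta-c_e\}.$$

This is a 1-Lipschitz function of $\beta-c_e$, which changes by at most $2\|y\|$. □

We use the separator theorem of Alon, Seymour and Thomas [1]. Suppose a graph with $N$ nodes has no $K_h$ minor and carries nonnegative node weights. Then its nodes can be covered by sets $A,B$ with $|A\cap B|\le h^{3/2}\sqrt N$, such that no edge joins $A\setminus B$ to $B\setminus A$ and each of these two sets has at most two thirds of the weight.

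Given a partition of the edges into parts, let $\partial_i$ be the set of nodes that meet both part $i$ and another part.

**Lemma 4.2.** *Let $H$ be a connected graph with no $K_h$ minor, where $h\ge4$. Let $T$ be a tree of $H$, let $M$ be an edge set containing $H\setminus T$, and let $k\ge2$. The edges of $H$ can be partitioned into parts, each with at most $k$ edges of $M$, such that*

$$\sum_i|\partial_i|\le250\,h^{3/2}|M|/\sqrt k .$$

**Proof.** First consider a loopless $K_h$-minor-free graph $J$ with $N>k$ edges and no isolated nodes. Subdivide each edge, which creates no $K_h$ minor and leaves at most $3N$ nodes. Give weight one to the new nodes and zero to the others, and apply the separator theorem.

Assign each edge to the side containing its new node. Distribute the edges whose new nodes lie in $A\cap B$ so that each side has at most $2N/3$ edges. A node common to both sides lies in $A\cap B$ or is an end of one of these distributed edges. So there are at most $\sigma\sqrt N$ common nodes, where $\sigma=2\sqrt3\,h^{3/2}$.

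Recurse until every part has at most $k$ edges. At a split of $N'$ edges, charge $\sigma/\sqrt{N'}$ to each of them. The total charge to an edge is at most $(\sigma/\sqrt k)\sum_{i\ge0}(2/3)^{i/2}\le6\sigma/\sqrt k$. A node lying in $s\ge2$ parts is common in $s-1\ge s/2$ splits. Hence $\sum_i|\partial_i|\le12\sigma N/\sqrt k$. This bound also holds for $N\le k$, with a single part.

Now return to $H$. If $M$ is empty, use one part. Otherwise let $T'$ be the smallest subtree of $T$ containing all ends of edges of $M$. These ends and the branch nodes of $T'$ number at most $4|M|$, and they cut $T'$ into fewer than $4|M|$ paths. Each edge of $M\cap T$ is one such path.

Replace each path by an edge and add the edges of $M\setminus T$. This gives a minor $J$ of $H$ with at most $5|M|$ edges. Partition $J$ as above and expand the paths again. Add each subtree of $T$ hanging from $T'$ to a part containing its attachment node. The sets $\partial_i$ do not change, and $60\sigma\le250h^{3/2}$. □

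### 4.2. Splitting a change of one scale

In this subsection $G$ has no $K_h$ minor, with $h\ge4$, and $T$ is a fixed weak tree. Put $a=a^T$ and $b=b^T$. Break ties in favor of $T$, so that $T$ is the Kruskal tree for $a$. Let $k>10^6h^3$ and

$$K=\sqrt{k/(10^6h^3)}>1 .$$

The *gain* of a set $D\subseteq E$ is $g(D)=F(T)-F(T\triangle D)$. Let $x^D$ equal $w_e$ on $D\cap T$, $-w_e$ on $D\setminus T$, and zero elsewhere. Then

$$g(D)=x^D(E)-I_a(x^D)+I_b(-x^D).\tag{3}$$

For $\tau\ge0$, obtain $b_\tau$ from $b$ by adding $\tau$ to each cost outside $T$. Let $S_\tau$ be the Kruskal tree for $b_\tau$, and put $\nu(\tau)=|S_\tau\setminus T|$. The next identity lets all scales share a single error budget.

**Lemma 4.3.** $\int_0^\infty\nu(\tau)\,d\tau=d(T)$.

**Proof.** The function $\tau\mapsto\mu(b_\tau)$ is continuous and piecewise linear, with slope $\nu(\tau)$ except at finitely many points. It equals $u(T)-d(T)$ at zero and $u(T)$ for large $\tau$. □

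**Proposition 4.1.** *Let $\tau>0$, and let all edges of $D$ have width at most $K\tau$. Then $D$ has a partition into sets $D_i$ of at most $k$ edges such that*

$$g(D)\le\sum_i g(D_i)+\tau\big(\nu(\tau)+7|D|\big).$$

**Proof.** Define $\hat g$ by (3) with $b_\tau$ in place of $b$. By Lemma 4.1(a),

$$|\hat g(D')-g(D')|\le2\tau|D'|\quad\text{for all }D'\subseteq D.\tag{4}$$

Let $H$ be the union of $T$, $S_\tau$, $D$, and the two Kruskal forests of $G-D$ for the costs $a$ and $b_\tau$. The first forest contains $T\setminus D$ and the second contains $S_\tau\setminus D$. Each has at most $|D|$ further edges. So $M=(H\setminus T)\cup D$ satisfies $|M|\le\nu(\tau)+3|D|$.

For each of the two cost vectors, an edge outside $H$ is spanned by edges of $H\setminus D$ that cost no more. This remains true however the costs on $D$ are changed. Hence, for every $D'\subseteq D$, the value $\hat g(D')$ is the same in $H$ as in $G$.

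Apply Lemma 4.2 to $H$ and $M$, which gives $\sum_i|\partial_i|\le|M|/(4K)$. Let $D_i$ consist of the edges of $D$ in part $i$. Let $\gamma_i$ be the value of $\hat g(D_i)$ computed in part $i$ alone, with $\partial_i$ identified into one node. That graph is connected, because $H$ is.

If we identify $Z=\bigcup_i\partial_i$ in $H$, the parts share only one node, and $\mu$ is a sum over the parts. So $\hat g(D)$ becomes $\sum_i\gamma_i$. If we identify only $\partial_i$, then part $i$ meets the rest of $H$ in at most one node, and $\hat g(D_i)$ becomes $\gamma_i$. Apply Lemma 4.1(b) to the last two terms of (3), with $\|x^D\|\le K\tau$. We obtain

$$\hat g(D)\le\sum_i\gamma_i+2K\tau|Z|\le\sum_i\hat g(D_i)+4K\tau\sum_i|\partial_i|\le\sum_i\hat g(D_i)+\tau|M| .$$

By (4), returning from $\hat g$ to $g$ costs at most $4\tau|D|$ more. □

### 4.3. The quality of local optima

We can now treat arbitrary widths.

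**Theorem 4.1.** *Suppose the weak edges of $G$ form a graph with no $K_h$ minor, where $h\ge4$. Let $k>10^6h^3$ and*

$$\gamma=\frac{46}{\ln\big(k/(10^6h^3)\big)} .$$

*For every weak tree $T$ there is a weak tree $T'$ with $|T'\setminus T|\le k$ and*

$$d(T)-d(T')\ge\frac{(1-\gamma)\,d(T)-d^*}{2n}.\tag{5}$$

*In particular, every $k$-optimal tree satisfies $(1-\gamma)\,d(T)\le d^*$.*

**Proof.** Deleting the non-weak edges changes $\mu(c)$ for no scenario $c$, and it preserves all weak trees, including the robust ones. So we may assume that $G$ itself has no $K_h$ minor.

Let $T^*$ be robust, and let $D^*$ consist of the edges of $T\triangle T^*$ with positive width. Edges of width zero do not affect $F$. Theorem 2.1 and Lemma 2.1 therefore give

$$g(D^*)=d(T)-d^*,\qquad w(D^*)\le2d(T).$$

Choose $\theta$ uniformly in $[0,1)$. For each integer $j$, put

$$\tau_j=K^{j+\theta},\qquad D^j=\{e\in D^*:\tau_j\le w_e<\tau_{j+1}\}.$$

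Let $D^{<j}$ be the union of the classes below $D^j$. Since $\|x^{D^{<j}}\|\le\tau_j$, Lemma 4.1(a) applied to (3) gives

$$g(D^{<j}\cup D^j)\le g(D^{<j})+g(D^j)+4\tau_j|D^j| .$$

Sum over the nonempty classes, and split each class by Proposition 4.1 with $\tau=\tau_j$. This partitions $D^*$ into nonempty sets $D_1,\dots,D_s$, each of at most $k$ edges, with $s\le2n$ and

$$d(T)-d^*\le\sum_{i=1}^s g(D_i)+\sum_j\tau_j\nu(\tau_j)+11\sum_j\tau_j|D^j| .$$

We now average over $\theta$. By Lemma 4.3,

$$\mathbb E\sum_j\tau_j\nu(\tau_j)=\int_{-\infty}^{\infty}K^y\nu(K^y)\,dy=\frac{d(T)}{\ln K}.$$

For an edge $e\in D^*$ with class index $j$, the ratio $\tau_j/w_e$ is distributed as $K^{-y}$ with $y$ uniform in $[0,1)$. Its mean is at most $1/\ln K$. Thus

$$\mathbb E\sum_j\tau_j|D^j|\le\frac{w(D^*)}{\ln K}\le\frac{2d(T)}{\ln K}.$$

For some $\theta$, the two error terms therefore total at most $23\,d(T)/\ln K=\gamma\,d(T)$.

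If the right side of (5) is not positive, take $T'=T$. Otherwise some $g(D_i)$ is at least that right side. Let $T'$ be the Kruskal tree for $a^{T\triangle D_i}$, which is a weak tree. This scenario differs from $a$ in at most $k$ costs, so $|T'\setminus T|\le k$. By Theorem 2.1,

$$d(T')\le F(T\triangle D_i)=d(T)-g(D_i).$$

This proves (5). The last assertion follows because $k$-optimal trees are weak. □

**Corollary 4.1.** *Under the hypothesis of Theorem 4.1, local search with $k=h^3\,2^{O(1/\varepsilon)}$ reaches a tree of deviation at most $(1+\varepsilon)d^*$ in $O(n/\varepsilon)$ steps.*

**Proof.** Choose $k$ so that $\gamma\le\varepsilon/4$, and start from $T_0$. While $d(T)>0$, move to a weak tree within $k$ exchanges that lowers the deviation by at least $\varepsilon d(T)/(8n)$, if one exists. Since $d(T_0)\le2d^*$, there are $O(n/\varepsilon)$ moves. At termination, (5) gives $(1-\varepsilon/2)\,d(T)\le d^*$. □

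Each step takes $m^{O(k)}$ time, and no embedding or separator is computed. By [13], the corollary cannot hold for all graphs with $k$ depending only on $\varepsilon$, unless P = NP.

### 4.4. A matching lower bound

The logarithmic rate in Theorem 4.1 is exact, even when $h=4$.

**Proposition 4.2.** *For every $k\ge2$ there is an instance on a graph with no $K_4$ minor that has a $k$-optimal tree of deviation at least $(1+1/(8L))\,d^*>0$, where $L=\lceil\log_2k\rceil+1$.*

**Proof.** Take a complete binary tree $B$ of depth $L$. Put $\rho_v=2^{-i}$ for a node $v$ at depth $i\ge1$, and $\rho_v=1/2$ for the root. Build the instance as follows.

- Join each non-root node $v$ to its parent by two edges: $e_v$ with interval $[0,3\rho_v]$, and $f_v$ with fixed cost $2\rho_v$.
- Join an extra node $z$ to the root by an edge of fixed cost $1/2$.
- Join $z$ to each non-root node $v$ by a *spoke* with interval $[\rho_v,4L+2]$.

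Apart from parallel edges, this is a tree plus one node, so it has no $K_4$ minor.

The spanning trees without spokes are indexed by sets $X$ of non-root nodes. The tree $T_X$ uses the edge from $z$ to the root, the edges $e_v$ for $v\in X$, and the edges $f_v$ for $v\notin X$. We have $u(T_X)=2L+\frac12+\rho(X)$. A tree with a spoke has deviation at least $4L+2-u(T_\emptyset)>u(T_\emptyset)\ge d(T_\emptyset)$, so it does not improve on $T_\emptyset$.

Cut $B$ above every node of $X$. Let $C_0$ be the component containing the root. Each other component $C$ has a top node $v(C)\in X$.

Under $b^{T_X}$, each component is connected at cost zero. An edge between two components of $B$ costs at least as much as the edge from either of its ends to $z$. Hence $\mu(b^{T_X})=\sum_C\min_C\rho$, and

$$d(T_X)=2L+\tfrac12-\min_{C_0}\rho+\sum_{C\ne C_0}\Big(\rho_{v(C)}-\min_C\rho\Big).$$

Every term of the last sum is nonnegative. In particular $d(T_\emptyset)=2L+\frac12-2^{-L}$, while cutting above every non-root node gives deviation $2L$.

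Now let $|X|\le k\le2^{L-1}$. If $C_0$ contains a leaf, the formula gives $d(T_X)\ge d(T_\emptyset)$. Otherwise, consider the components that contain leaves. There are at most $|X|$ of them, and each has minimum $2^{-L}$. Every leaf lies in the subtree of one of their top nodes, so the values $\rho_{v(C)}$ sum to at least 1. Thus

$$d(T_X)\ge2L+1-|X|\,2^{-L}\ge2L+\tfrac12>d(T_\emptyset).$$

So $T_\emptyset$ is $k$-optimal. Moreover $d(T_\emptyset)\ge2L+\frac14$, and $0<d(T_\emptyset)/2\le d^*\le2L$. Here the positivity of $d^*$ follows from the formula, which gives $d(T_X)\ge2L$ for every $X$ and hence $d^*=2L$. □

## 5. Conclusion

The best and worst case scenarios of [22] together turn the robust spanning tree problem into the unconstrained minimization of one set function. Using this form, we showed that preprocessing with loss $1+\varepsilon$ always leaves $O(n/\varepsilon)$ free edges of total width $O(d^*/\varepsilon)$. We also determined the order of the worst gap of $k$-exchange local optima when the weak edges exclude a fixed minor.

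These results do not improve the ratio 2 for general graphs. The constants in Theorem 4.1 are far too large to explain the behavior of small neighborhoods in practice, and we report no experiments. We also do not know whether the width bound of Theorem 3.2 can be attained with $O(1/\varepsilon)$ minimum spanning tree computations, or whether it can be improved for graphs.
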